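# Random effects estimation in a contractive fractional diffusion model: how many observations replace a continuous record?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ independent solutions of $dX^j_t=(a(X^j_t)+\phi_j)\,dt+dW^{H,j}_t$. The Hurst index $H\in(\frac12,1)$ is known, the drift $a$ is known, smooth and strictly contractive, and the random effects $\phi_j$ lie in $[0,1]$. From a continuous record on $[0,T]$, the maximum likelihood estimator of $\phi_j$ has quadratic risk $\lambda_HT^{2H-2}$. We suppose instead that each path is read at $N$ deterministic times through a known, non-constant, monotone sensor, which may return a single bit. We prove that the continuous-time risk is asymptotically attainable, with the same constant, if and only if $N/T^{2-2H}\to\infty$. For every sequence of designs whose spacing tends to infinity, we find an asymptotic equivalent of the Fisher information. As $N,T\to\infty$, the best risk among such designs is equivalent to $\lambda_HT^{2H-2}+1/(Ni)$, where $i$ is the information in one stationary reading. Finally, over a ball of twice differentiable densities of the random effects, the mean integrated squared error $O(n^{-4/5})$ is attainable if and only if $\min(N,T^{2-2H})$ is at least of order $n^{2/5}$.

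## 1 Introduction

Stochastic differential equations with random effects describe a population whose members follow the same dynamics up to an individual parameter. Nonparametric estimation of the law of this parameter was studied by Comte et al. [6] for Brownian noise and by El Omari et al. [10] for fractional Brownian motion (fBm). Chebli, Fathallah and Slaoui [5] estimate an additive effect by maximum likelihood and insert the estimates into a Bernstein density estimator. After letting the horizon $T$ tend to infinity, they obtain a mean integrated squared error (MISE) of order $n^{-4/5}$. Their construction uses the whole of each trajectory, and they name discrete and censored data as directions for further work.

When the drift is nonlinear, a discrete sample of a fractional diffusion is neither Gaussian nor Markov, and its likelihood has no explicit form. Neuenkirch and Tindel [16] constructed a consistent drift estimator from such a sample. Panloup et al. [18] treated a fixed sampling step and obtained, under contractivity and an identifiability condition, upper bounds on the quadratic risk that are at best of order $T^{2H-2}$. These results do not identify the efficient variance. Liu et al. [15] proved local asymptotic normality at rate $\sqrt T$ for continuous observations, but their information matrix vanishes for an additive parameter.

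More is known for the mean of a long-memory sequence. Adenstedt [1] studied the best linear estimator. Optimal designs for least squares, including Beta designs for singular kernels, appear in [8, 9, 21]. The reduction principle of Dehling and Taqqu [7] and the work of Beran [3] show that nonlinear statistics of long-memory Gaussian data can be as precise as the sample mean; see [14] for the effect of rounding on covariances. A related insensitivity of the location information to observation noise appears in [22] for a fractional volatility model.

We know of no earlier evaluation of the Fisher information of a sparsely sampled nonlinear fractional diffusion. We carry it out for the model of [5] with time-independent coefficients and a smooth contractive drift. This shows how far continuous observation can be relaxed. If $N/T^{2-2H}\to\infty$, then $N$ one-bit readings give the same asymptotic risk as the whole path, even though the time between readings may grow like a power of $T$. If $N=O(T^{2-2H})$, every deterministic design and every estimator lose a constant factor, even with exact readings.

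The main difficulty is the lower bound, which must cover all nonlinear functions of a strongly dependent sample. As in Gobet [12], we write the score as a conditional expectation. We then split it between the long-range and short-range parts of the noise, using a representation of fBm by random intervals (see [13]).

Section 2 fixes the model and the assumptions. Section 3 states the results on the information, the random effects and their density. Section 4 evaluates some constants and Section 5 lists open questions. The proofs are in Section 6, and the classical tools they use are stated in the Appendix.

## 2 Model, notations and assumptions

For $j=1,\dots,n$, let
$$dX^j_t=\big(a(X^j_t)+\phi_j\big)\,dt+dW^{H,j}_t,\qquad X^j_0=x_0. \tag{2.1}$$
The $W^{H,j}$ are independent normalized fBms with $H\in(\frac12,1)$. The $\phi_j$ are i.i.d., independent of the noises, with density $f$ on $[0,1]$. This is the model of [5] with $b=\sigma=1$.

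A *design* is a deterministic set $\tau=\{t_1<\dots<t_N\}\subset(0,T]$. Its *spacing* is $\Delta=\min_k(t_k-t_{k-1})$, with $t_0=0$. For one individual we drop the index $j$ and observe
$$Y=(Y_1,\dots,Y_N),\qquad Y_k=q(X_{t_k}).$$
The quantities $H,a,x_0$ and the sensor $q$ are known.

**Notations.** We write $\mathbb E_\varphi$ for expectation given $\phi=\varphi$, and set
$$D=2-2H,\qquad \gamma(t)=H(2H-1)|t|^{-D},\qquad w_T=\frac{T^{D}}{\lambda_H},\qquad \lambda_H=\frac{2H\,\Gamma(3-2H)\Gamma(H+\frac12)}{\Gamma(\frac32-H)}.$$
Let $b_H$ be the Beta$(\frac32-H,\frac32-H)$ density and $k_T(s)=w_TT^{-1}b_H(s/T)$. Then $M_T=\int_0^Tk_T\,dW^H$ is the Molchan martingale. The continuous-time estimator of [5] equals $\phi+M_T/w_T$ and has quadratic risk $1/w_T$.

A family of laws $(P_\varphi)$ has *score* $S\in L^2(P_\varphi)$ at $\varphi$ if $\partial_\varphi\int G\,dP_\varphi=\int GS\,dP_\varphi$ for every bounded Borel $G$. Its *Fisher information* is $\int S^2dP_\varphi$. We denote by $I_\tau(\varphi)$ the information in $Y$. We denote by $i(\varphi)$ the information in $q(\bar X_0)$, where $\bar X$ is the stationary solution with $\phi=\varphi$.

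Let $K$ be the $N\times N$ matrix with $K_{kl}=\gamma(t_k-t_l)$ for $k\ne l$ and $K_{kk}=0$. With $|\cdot|$ the Euclidean norm, define
$$V_\tau(\varphi)=\min\Big\{\frac{|\alpha|^2}{i(\varphi)}+\alpha^\top K\alpha\ :\ \alpha_k\ge0,\ \sum_k\alpha_k=1\Big\}. \tag{2.2}$$
The positive constants $c,C,C_0,\Delta_0$ depend only on $H,a,x_0,q$, and in Theorem 4 also on the radius $L$.

**Assumptions.**

- **(A1)** $a\in C^3(\mathbb R)$, the functions $a',a'',a'''$ are bounded, and $a'\le-\kappa$ for some $\kappa>0$.
- **(A2)** $q:\mathbb R\to\mathbb R$ is nondecreasing and not constant.

**Comments on the assumptions.** Contractivity is also assumed in [15] and for the rates in [18]. It includes the Vasicek model of [5]. Assumption (A2) covers exact readings, rounding, censoring at a fixed level, and the one-bit sensor $q(x)=\mathbf 1_{\{x>x_*\}}$.

## 3 Estimation from finitely many readings

### 3.1 Fisher information of a design

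**Proposition 1.** *Under (A1)–(A2), both scores exist and $I_\tau\le w_T$. The function $i$ is positive and $\frac12$-Hölder on $[0,1]$.*

The first theorem reduces the information of a widely spaced design to the quadratic problem (2.2). Its error bound does not depend on $N$ or $T$.

**Theorem 1.** *Under (A1)–(A2), for every design with $\Delta\ge\Delta_0$ and every $\varphi\in[0,1]$,*
$$\big|I_\tau(\varphi)V_\tau(\varphi)-1\big|\le C\Delta^{-(1-H)/2}.$$

The next bound needs no condition on the spacing.

**Theorem 2.** *Under (A1)–(A2), for every $T\ge1$, every design with at most $N$ points in $(0,T]$ and every $\varphi\in[0,1]$, we have $I_\tau(\varphi)\le C_0N$ and*
$$I_\tau(\varphi)\le\Big(1+CT^{-(2H-1)(3/2-H)}\Big)\Big(\frac{\lambda_H}{T^{2-2H}}+\frac1{C_0N}\Big)^{-1}.$$

### 3.2 Efficient estimation of the random effects

**Theorem 3.** *Assume (A1)–(A2) and consider a sequence of designs with $N\to\infty$ and $\Delta\to\infty$.*

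1. *For every interval $\Theta\subset[0,1]$ of positive length and all estimators $\check\phi=\check\phi(Y)$,*
$$\liminf\ \sup_{\varphi\in\Theta}\frac{\mathbb E_\varphi(\check\phi-\varphi)^2}{V_\tau(\varphi)}\ge1.$$
2. *There are estimators $\hat\phi=\hat\phi(Y)$ with $\mathbb E_\varphi(\hat\phi-\varphi)^2\le(1+o(1))V_\tau(\varphi)$, uniformly in $\varphi\in[0,1]$.*

Thus $V_\tau$ is the efficient risk. We now optimize it over the design.

**Corollary 1.** *Assume (A1)–(A2), let $N,T\to\infty$, and put*
$$V^*(\varphi)=\frac{\lambda_H}{T^{2-2H}}+\frac1{N\,i(\varphi)}.$$
*The following hold uniformly in $\varphi\in[0,1]$.*

1. *For designs with at most $N$ points in $(0,T]$ and $\Delta\to\infty$, we have $V_\tau\ge(1-o(1))V^*$.*
2. *Let $N'=\min(N,\lfloor T^{2-2H}\log T\rfloor)$, and let $t_k/T$ be the quantile of order $k/N'$ of $b_H$, for $1\le k\le N'$. This design satisfies $\Delta\to\infty$ and $V_\tau\sim V^*$.*

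For the comparison with continuous observation, let $\mathcal R(\tau)=\inf_{\check\phi}\sup_{\varphi\in[0,1]}\mathbb E_\varphi(\check\phi(Y)-\varphi)^2$.

**Corollary 2.** *Assume (A1)–(A2) and let $T\to\infty$.*

1. *If $N/T^{2-2H}\to\infty$, the design $t_k=kT/N$ satisfies $w_T\mathcal R(\tau)\to1$.*
2. *For fixed $\rho>0$, all designs with at most $\rho T^{2-2H}$ points in $(0,T]$, whatever their spacing, satisfy*
$$\liminf\,w_T\mathcal R(\tau)\ge1+\frac1{C_0\lambda_H\rho}.$$

**Example 1 (fractional Vasicek model).** Let $a(x)=-\kappa x$. The stationary law is $\mathcal N(\varphi/\kappa,\,H\Gamma(2H)\kappa^{-2H})$. For exact readings,
$$V^*=\frac{\lambda_H}{T^{2-2H}}+\frac{H\Gamma(2H)\kappa^{2-2H}}{N}.$$
For the one-bit sensor, at $\varphi=\kappa x_*$, the second term is multiplied by $\pi/2$ and the first is unchanged.

### 3.3 Density of the random effects

Fix $L>1$. Let $\mathcal D(L)$ be the set of densities $f\in C^2[0,1]$ with $\sup f\le L$ and $\sup|f''|\le L$. Define
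$$\mathcal M(n,N,T)=\inf_\tau\ \inf_{\hat f}\ \sup_{f\in\mathcal D(L)}\mathbb E\int_0^1(\hat f-f)^2.$$
Here $\tau$ has at most $N$ points in $(0,T]$, and $\hat f$ is based on the $n$ vectors of readings.

**Theorem 4.** *Assume (A1)–(A2). For $n,N,T\ge1$ and $\Lambda=\min(N,T^{2-2H})$,*
$$c\max\big\{n^{-4/5},(n\Lambda)^{-4/7}\big\}\le\mathcal M(n,N,T)\le C\big(n^{-4/5}+\Lambda^{-2}\big).$$
*In particular, as $n\to\infty$, $\mathcal M=O(n^{-4/5})$ if and only if $\liminf n^{-2/5}\Lambda>0$.*

**Remark 1.** The rate obtained in [5] from continuous records with $T\to\infty$ therefore needs a horizon of order $n^{1/(5-5H)}$ and order $n^{2/5}$ readings per individual. One bit per reading is enough, and neither order can be lowered. We do not claim that the two bounds match below this threshold.

## 4 Numerical illustration

Take $\kappa=1$ in Example 1 and use the design of Corollary 1 with $N\sim\rho T^{2-2H}$. The limiting efficiency relative to the continuous record is $(1+1/(\rho\lambda_Hi))^{-1}$. The table gives the number of readings for which this limit is 90%. The entries come from the formula, not from simulation.

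| $H$ | $\lambda_H$ | exact readings | one bit, at $\varphi=x_*$ |
|---|---|---|---|
| 0.60 | 0.995 | $5.0\,T^{0.8}$ | $7.8\,T^{0.8}$ |
| 0.75 | 0.983 | $6.1\,T^{0.5}$ | $9.6\,T^{0.5}$ |
| 0.90 | 0.985 | $7.7\,T^{0.2}$ | $12.0\,T^{0.2}$ |

## 5 Conclusion and perspective

Under (A1)–(A2), $T^{2-2H}$ is the threshold for the number of readings that replace a continuous record. For the best widely spaced design, the costs of a finite horizon and of a finite sample add.

Several questions remain. For designs with clusters, Theorem 2 has an unspecified constant $C_0$ in place of $i(\varphi)$, and we do not know whether clusters can improve on $V^*$. We have not treated adaptive sampling times or drifts that contract only outside a compact set. Our estimators use laws that are determined by the model but are generally not explicit, and we have not studied their numerical approximation.

## 6 Proofs

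Throughout, $\varphi\in[0,1]$ and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

### 6.1 Preliminary results

**The noise.** On the set of intervals $J=[u,u+r]$, $u\in\mathbb R$, $r>0$, put
$$\mu(dJ)=H(2H-1)D(1+D)\,r^{-2-D}\,du\,dr.$$
Integration gives
$$\mu\{J\ni s,t\}=\gamma(t-s),\qquad \mu\{J\ni t,\ |J|\ge r\}=Cr^{-D}. \tag{6.1}$$
Let $\mathcal W$ be an isonormal Gaussian process on $L^2(\mu)$. For a function $\psi$ on $\mathbb R$, write $\psi^\sharp(J)=\int_J\psi$. Then
$$\langle\psi_1^\sharp,\psi_2^\sharp\rangle=\iint\psi_1(s)\psi_2(t)\gamma(t-s)\,ds\,dt.$$
Hence $W_t-W_s=\mathcal W(\mathbf 1_{[s,t]}^\sharp)$, with $W_0=0$, defines a two-sided fBm, and $M_T=\mathcal W(k_T^\sharp)$. Restricting $\mathcal W$ to a set $A$ of intervals gives a process $W^A$. Disjoint sets give independent processes.

Shifting $\mathcal W$ by $h\in L^2(\mu)$ adds to $W$ the drift
$$v_h(t)=\int_{\{J\ni t\}}h\,d\mu.$$
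By [17], $\int_0^Tk_T(s)\gamma(t-s)\,ds=1$ for $0<t<T$. So the shift $k_T^\sharp$ has drift $1$ on $(0,T)$ and squared norm $w_T$.

Let $B_t=\{J\subset[t-1,t]:|J|\ge\frac12\}$ and $\zeta_t=\mu(B_t)^{-1/2}\mathcal W(\mathbf 1_{B_t})$. This standard normal variable contributes $\zeta_te(s-t)\,ds$ to $dW_s$, where $e\ge0$ is bounded, supported in $[-1,0]$, and has positive integral. The rest of the noise, namely $\mathcal W$ on the orthogonal complement of $\mathbf 1_{B_t}$, is independent of $\zeta_t$.

**The solution map.** Put $\nu=\kappa/4$. Let $\mathbb B$ be the space of continuous $\omega:(-\infty,0]\to\mathbb R$ with $\omega(0)=0$ and $e^{\nu u}\omega(u)\to0$ at $-\infty$, normed by $\|\omega\|=\sup_ue^{\nu u}|\omega(u)|$. For absolutely continuous paths,
$$\|\beta\|\le\int_{-\infty}^0e^{\nu u}|\beta'(u)|\,du. \tag{6.2}$$
Let $\iota(u)=u$, and let $\mathbf e\in\mathbb B$ have derivative $e$. Write $\beta^{(r)}(u)=\beta(\max(u,-r))$.

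Suppose $\beta$ is a Gaussian path with $\mathbb E(\beta(u)-\beta(u'))^2\le C|u-u'|^{2H}$ for $|u-u'|\le1$. Then
$$\mathbb E\exp\big(c\,e^{2\nu r}\|\beta-\beta^{(r)}\|^2\big)\le2. \tag{6.3}$$
Indeed, $e^{\nu r}\|\beta-\beta^{(r)}\|\le\sum_{j\ge0}e^{-\nu j}\operatorname{osc}_{[-r-j-1,-r-j]}\beta$, and each oscillation is sub-Gaussian by (G3) of the Appendix. The hypothesis holds for $W$ plus a bounded drift, and it still holds after removing an orthogonal component of $\mathcal W$.

For $\omega\in\mathbb B$, let $y^r$ solve $dy=a(y)\,du+d\omega$ on $[-r,0]$ with $y(-r)=0$.

**Lemma 1.** *The limit $F(\omega)=\lim_{r\to\infty}y^r(0)$ exists and is $C^3$ on finite-dimensional affine subspaces of $\mathbb B$. It satisfies*
$$|\partial_{\beta_1}\cdots\partial_{\beta_j}F|\le C\prod_l\|\beta_l\|\quad(1\le j\le3),\qquad \partial_{\mathbf e}F\ge c,\qquad\partial_\iota F\ge c.$$
*Define $Z=Z(x,\omega)$ by $F(\omega+Z\mathbf e)=x$. If $\zeta$ is standard normal, then $F(\omega+\zeta\mathbf e)$ has a positive density $p_\omega$, and*
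$$|\partial_\beta\log p_\omega(x)|\le C(1+|Z|)\|\beta\|,\quad \int|\partial_\beta p_\omega|\le C\|\beta\|,\quad\int|\partial_{\beta_1}\partial_{\beta_2}p_\omega|\le C\|\beta_1\|\|\beta_2\|. \tag{6.4}$$
*With $\varrho=\|\tilde\omega-\omega\|$, we also have*
$$\Big|\log\frac{p_{\tilde\omega}(x)}{p_\omega(x)}\Big|\le C\varrho(1+\varrho+|Z|),\qquad\int\frac{(p_{\tilde\omega}-p_\omega)^2}{p_\omega}\le C\varrho^2e^{C\varrho^2}. \tag{6.5}$$

*Proof.* Write $y=y^r$ and $\mathcal E(s,u)=\exp\int_s^ua'(y)\le e^{-\kappa(u-s)}$. The first variation is
$$y_\beta(u)=\int_{-r}^u\mathcal E(s,u)\,d\beta(s).$$
Integration by parts bounds it by $C\|\beta\|e^{-\nu u}$. The second variation is $\int_{-r}^u\mathcal E(s,u)a''(y)y_{\beta_1}y_{\beta_2}\,ds$. The third has the same form, with $a'''(y)y_{\beta_1}y_{\beta_2}y_{\beta_3}$ and three terms of the type $a''(y)y_{\beta_1\beta_2}y_{\beta_3}$. Since $3\nu<\kappa$, the $j$-th variation is bounded by $Ce^{-j\nu u}\prod_l\|\beta_l\|$, uniformly in $r$.

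For $\omega=0$ the solutions are uniformly bounded, so in general $|y^r(u)|\le C(1+\|\omega\|)e^{-\nu u}$. For $r'>r$, contractivity gives $|y^{r'}(u)-y^r(u)|\le e^{-\kappa(u+r)}|y^{r'}(-r)|$, which tends to zero locally uniformly. The formulas for the variations pass to the limit, and are continuous in $\omega$, by dominated convergence. The two lower bounds follow from $\mathcal E(s,0)\ge c$ on $[-1,0]$.

By the implicit function theorem, the first two derivatives of $Z$ in $\omega$ are bounded. Moreover,
$$\log p_\omega(x)=-\tfrac12Z^2-\log\partial_{\mathbf e}F(\omega+Z\mathbf e)-\tfrac12\log2\pi.$$
Its first two derivatives in unit directions are therefore $O(1+|Z|)$. Under $p_\omega$ the variable $Z$ is standard normal, which gives (6.4). Integrating along the segment from $\omega$ to $\tilde\omega$ gives the first bound in (6.5). The second follows from $|e^x-1|\le|x|e^{|x|}$. ∎

Let $U_t=\varphi t+W_t$ for $t\ge0$ and $U_t=-a(x_0)t$ for $t\le0$. With $\vartheta_tU(u)=U_{t+u}-U_t$, we have $X_t=F(\vartheta_tU)$ and $\bar X_t=F(\varphi\iota+\vartheta_tW)$. Define
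$$\omega_t=\vartheta_tU-\zeta_t\mathbf e\quad(t\ge1),\qquad\bar\omega_t=\varphi\iota+\vartheta_tW-\zeta_t\mathbf e.$$
Given all the noise except $\zeta_t$, the variable $X_t$ has density $p_{\omega_t}$. Set
$$\delta_t[\beta]=(\partial_\beta\log p_{\omega_t})(X_t).$$
This variable is linear in $\beta$ and is centered given all the noise except $\zeta_t$. It is bounded by $C(1+|\zeta_t|)\|\beta\|$.

**Lemma 2.** *Let $(A,S)$ and $(A',S')$ be pairs of random variables with $\|S\|_4,\|S'\|_4\le C$. Suppose that, for all Borel $g$ with $|g|\le1$,*
$$|\mathbb Eg(A)-\mathbb Eg(A')|+|\mathbb E[g(A)S]-\mathbb E[g(A')S']|\le\varepsilon.$$
*Then $\|\mathbb E[S|A]\|_2^2$ and $\|\mathbb E[S'|A']\|_2^2$ differ by at most $C\varepsilon^{1/2}$.*

*Proof.* We may assume $0<\varepsilon\le1$. Write $\mathbb E[S|A]=\mathsf s(A)$ and take $g=\mathsf s\mathbf 1_{\{|\mathsf s|\le M\}}$ with $M=\varepsilon^{-1/4}$. Then
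$$\|\mathbb E[S'|A']\|_2^2\ge2\mathbb E[g(A')S']-\mathbb Eg(A')^2\ge\mathbb Eg(A)^2-3M^2\varepsilon\ge\mathbb E\mathsf s(A)^2-CM^{-2}-3M^2\varepsilon.$$
The reverse inequality follows by symmetry. ∎

### 6.2 Proof of Proposition 1

The Cameron–Martin formula gives, for bounded $G$,
$$\mathbb E_{\varphi+\theta}G(Y)=\mathbb E_\varphi\big[G(Y)e^{\theta M_T-\theta^2w_T/2}\big].$$
So the likelihood of $Y$ is positive and smooth in $\varphi$, and its score is
$$S_\tau=\mathbb E_\varphi[M_T\mid Y]. \tag{6.6}$$
In particular $I_\tau\le w_T$.

For bounded Borel $g$, let $m_g(\varphi)$ and $\sigma_g^2(\varphi)$ be the mean and variance of $g(q(\bar X_0))$. Put $\bar\delta=(\partial_\iota\log p_{\bar\omega_0})(\bar X_0)$. By (6.4),
$$m_g'=\mathbb E[g(q(\bar X_0))\bar\delta],\qquad|m_g'|+|m_g''|\le C\sup|g|. \tag{6.7}$$
The score $\mathsf s_\varphi$ of $q(\bar X_0)$ is thus given by $\mathsf s_\varphi(q(\bar X_0))=\mathbb E[\bar\delta\mid q(\bar X_0)]$, and its fourth moment is bounded. Lemma 2 and (6.7) show that $i$ is $\frac12$-Hölder.

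By (A2) there is $y_0$ such that $\{q>y_0\}$ is a half-line with a finite endpoint $x_*$. Let $g_*=\mathbf 1_{(y_0,\infty)}$. Then $m_{g_*}(\varphi)=\mathbb P(\zeta_0>Z(x_*,\bar\omega_0))$. Since $\partial_\iota Z=-\partial_\iota F/\partial_{\mathbf e}F\le-c$, the derivative $m_{g_*}'$ is positive. By continuity,
$$m_{g_*}'\ge c\quad\text{on }[0,1]. \tag{6.8}$$
The Cauchy–Schwarz inequality gives $i\ge(m'_{g_*})^2\ge c$. ∎

### 6.3 Proof of Theorem 2

The next lemma provides other representations of the score. A shift of the noise produces part of a change in $\varphi$, and the variables $\zeta_t$ absorb the rest.

**Lemma 3.** *Let $0=s_0<s_1<\dots<s_{\bar k}$ have gaps at least $1$, where $\bar k\ge0$, and put $s_{\bar k+1}=\infty$. Let $h\in L^2(\mu)$ vanish on $B_{s_1},\dots,B_{s_{\bar k}}$ and have bounded drift $v=v_h$. Suppose that each $t\in\tau$ lies in some $[s_k,s_{k+1}-1]$, $0\le k\le\bar k$, with $v=1$ almost everywhere on $[s_k,t]$. Define $\beta_k\in\mathbb B$ by*
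$$\beta_k'(u)=\big(1-v(s_k+u)\big)\mathbf 1_{\{u>s_{k-1}-s_k\}}.$$
*Then*
$$S_\tau=\mathbb E\Big[\mathcal W(h)+\sum_{k=1}^{\bar k}\delta_{s_k}[\beta_k]\ \Big|\ Y\Big].$$

*Proof.* Let $\mathcal G$ be generated by all the noise except $\zeta_{s_1},\dots,\zeta_{s_{\bar k}}$. Let $X^\theta$ be the solution with parameter $\varphi$ and additional drift $\theta(1-v)$, and let $Y^\theta$ be its readings. Shifting the noise by $\theta h$ turns $X^\theta$ into the solution with parameter $\varphi+\theta$. Hence
$$\mathbb E_{\varphi+\theta}G(Y)=\mathbb E\big[G(Y^\theta)e^{\theta\mathcal W(h)-\theta^2\langle h,h\rangle/2}\big],$$
and the exponential is $\mathcal G$-measurable.

The noise on $[s_{k-1},s_k]$ depends only on $\mathcal G$ and $\zeta_{s_k}$. Given $\mathcal G$, the sequence $(X^\theta_{s_k})_k$ is therefore a Markov chain with positive transition densities. Its transition density from the state $X_{s_{k-1}}$ is $p_{\omega_{s_k}+\theta\beta_k}$.

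On each interval $[s_k,t]$ in the statement, the noise is $\mathcal G$-measurable and the additional drift vanishes. So $Y^\theta$ is a function of $\mathcal G$ and of the chain, and this function does not depend on $\theta$. Consequently,
$$\mathbb E_{\varphi+\theta}G(Y)=\mathbb E_\varphi\Big[G(Y)\,e^{\theta\mathcal W(h)-\theta^2\langle h,h\rangle/2}\prod_k\frac{p_{\omega_{s_k}+\theta\beta_k}(X_{s_k})}{p_{\omega_{s_k}}(X_{s_k})}\Big].$$
By (6.5) we may differentiate under the expectation at $\theta=0$. ∎

For any deterministic directions $\beta_k$, the variables $\delta_{s_k}[\beta_k]$ are martingale differences for the filtration $\mathcal G\vee\sigma(\zeta_{s_1},\dots,\zeta_{s_k})$. They are orthogonal to $\mathcal W(h)$, and
$$\Big\|\sum_k\delta_{s_k}[\beta_k]\Big\|_2^2\le C\sum_k\|\beta_k\|^2. \tag{6.9}$$

We now prove the theorem. Let $\Sigma=\bigcup_{t\in\tau}[\lceil t\rceil-1,\lceil t\rceil]$. Let $s_1,\dots,s_{\bar k}$ be the nonzero left endpoints of its connected components. Take
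$$h=\frac{\mathbf 1\{1<|J|\le2,\ J\cap\Sigma\ne\emptyset\}}{\mu\{J\ni0,\ 1<|J|\le2\}}.$$
Then $\langle h,h\rangle\le CN$ and $0\le v_h\le1$. Moreover $v_h=1$ on $\Sigma$ and $v_h=0$ outside $\Sigma^+=\Sigma+[-2,2]$. Lemma 3 applies, with $\|\beta_k\|\le C$. So $S=\mathcal W(h)+\sum_k\delta_{s_k}[\beta_k]$ satisfies
$$\mathbb E[S\mid Y]=S_\tau,\qquad \mathbb ES^2\le C_0N.$$
This proves the first bound.

We have $\mathbb E[M_T\mathcal W(h)]=\int k_Tv_h$. Only the component $\zeta_{s_k}\int k_T(s)e(s-s_k)\,ds$ of $M_T$ is correlated with $\delta_{s_k}[\beta_k]$. The set $\Sigma^+$ has Lebesgue measure at most $5N$, and a set of Lebesgue measure $x$ has $b_H$-mass at most $Cx^{3/2-H}$. Therefore
$$|\mathbb E[M_TS]|\le C\int_{\Sigma^+}k_T\le Cw_T(N/T)^{3/2-H}.$$

As in the classical proof of Stam's inequality [19], we combine two representations of the score. By (6.6), $S_\tau=\mathbb E[\theta M_T+(1-\theta)S\mid Y]$ for every $\theta$. The choice $\theta=C_0N/(C_0N+w_T)$ gives
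$$I_\tau\le\frac{C_0Nw_T}{C_0N+w_T}\Big(1+C\Big(\frac NT\Big)^{3/2-H}\frac{w_T}{C_0N+w_T}\Big).$$
Since $\min(1,x)\le x^{3/2-H}$, the last term in the bracket is at most $C(w_T/T)^{3/2-H}$. This is the second bound. ∎

### 6.4 Proof of Theorem 1

We need two more lemmas. The first is a known property of convex kernels (compare [2]).

**Lemma 4.** *For $\Delta\ge\Delta_0$, a minimizer $\alpha$ in (2.2) satisfies $\alpha_k/i+(K\alpha)_k=V_\tau$ for every $k$.*

*Proof.* Let $\psi$ equal $\gamma$ on $[\Delta,\infty)$, equal $1/i$ at $0$, and be affine in between. It is decreasing and convex once $(1+D)\gamma(\Delta)\le1/i$. Put $P(t)=\sum_l\alpha_l\psi(|t-t_l|)$.

The first-order conditions give $P(t_k)\ge V_\tau$, with equality when $\alpha_k>0$. The function $P$ is convex between consecutive points of the support of $\alpha$, and it decreases as $t$ moves away from the convex hull of that support. So $P\le V_\tau$ everywhere. ∎

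**Lemma 5.** *Let $\Delta\ge\Delta_0$, let $g$ be Borel with $|g|\le1$, and let $\alpha$ be a probability vector. Put $\bar g=\sum_k\alpha_kg(Y_k)$ and $Q=|\alpha|^2+\alpha^\top K\alpha$. Then*

- *(a) $|\mathbb E_\varphi\bar g-m_g|+|\partial_\varphi\mathbb E_\varphi\bar g-m_g'|\le Ce^{-\nu\Delta}|\alpha|$;*
- *(b) $|\operatorname{Var}\bar g-\sigma_g^2|\alpha|^2-(m_g')^2\alpha^\top K\alpha|\le C\Delta^{-D/2}Q$;*
- *(c) $\mathbb E_\varphi(\bar g-m_g)^4\le CQ^2$.*

*Proof.* Let $\Phi(\omega)=\int g(q(x))p_\omega(x)\,dx$. By (6.4), its first two derivatives are bounded.

(a) We have $\mathbb Eg(q(X_t))=\mathbb E\Phi(\omega_t)$ and $m_g=\mathbb E\Phi(\bar\omega_t)$. The two paths agree on $[-t,0]$, so (6.3) gives $\mathbb E\|\omega_t-\bar\omega_t\|\le Ce^{-\nu t}$. Their derivatives in $\varphi$ are $\iota^{(t)}$ and $\iota$, which differ by at most $Ce^{-\nu t}$ in norm. Now sum over $k$, using $t_k\ge k\Delta$.

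(b) The same comparison, applied to $g$ and $g^2$, handles the diagonal terms. Let $s<t$ be design points and $d=t-s$. Integrate out $\zeta_t$, replace $\omega_t$ by $\omega_t^{(d/2)}$, and then integrate out $\zeta_s$. This gives
$$\operatorname{Cov}\big(g(q(X_s)),g(q(X_t))\big)=\operatorname{Cov}\big(\Phi(\omega_s),\Phi(\omega_t^{(d/2)})\big)+O(e^{-\nu d/2}).$$

Only intervals in $\mathcal C=\{J\ni s,\,s+d/2\}$ affect both paths. Let $\eta(r)=\mathcal W(\mathbf 1\{J\in\mathcal C,\ r\in J\})$. Then
$$\mathbb E\eta(r)^2\le Cd^{-D},\qquad\mathbb E[\eta(s)\eta(t)]=\gamma(d),\qquad\mathbb E(\eta(r)-\eta(r'))^2\le C|r-r'|d^{-1-D}.$$
The last bound measures the intervals of length at least $d/2$ with an endpoint between $r$ and $r'$.

Write $\omega_s=\xi_1+\eta_1$ and $\omega_t^{(d/2)}=\xi_2+\eta_2$, where
$$\eta_1'(u)=\eta(s+u)\mathbf 1_{\{u>-s\}},\qquad\eta_2'(u)=\eta(t+u)\mathbf 1_{\{u>-d/2\}}.$$
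The three objects $\xi_1$, $\xi_2$ and $(\eta_1,\eta_2)$ are independent. With $\Phi_j(\beta)=\mathbb E\Phi(\xi_j+\beta)$, the last covariance therefore equals $\operatorname{Cov}(\Phi_1(\eta_1),\Phi_2(\eta_2))$.

By (6.2), $\|\eta_1\|$ has $L^4$ norm at most $Cd^{-D/2}$, and $\|\eta_1-\eta(s)\iota\|$ has $L^2$ norm at most $Cd^{-D/2}(d^{-1/2}+e^{-\nu\Delta/2})$. Also
$$|\partial_\iota\Phi_1(0)-m_g'|\le C\,\mathbb E\|\xi_1-\bar\omega_s\|\le C\Delta^{-D/2}.$$
Taylor's formula yields
$$\|\Phi_1(\eta_1)-\Phi_1(0)-m_g'\eta(s)\|_2\le C\Delta^{-D/2}d^{-D/2}.$$
The same estimates hold for $\Phi_2(\eta_2)$, with $t$ in place of $s$. So the covariance of $g(q(X_s))$ and $g(q(X_t))$ is $\gamma(d)\big((m_g')^2+O(\Delta^{-D/2})\big)$. Summing with the nonnegative weights proves (b).

(c) Let $\Xi=\sum_k\alpha_k\Phi(\omega_{t_k})$. For the filtration used in (6.9), with $s_k=t_k$, the difference $\bar g-\Xi$ is a sum of martingale differences bounded by $2\alpha_k$. Its fourth moment is at most $C|\alpha|^4$.

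A shift of the noise by $h$ changes $\omega_t$ by at most $C\int e^{-\nu|t-r|}v_{|h|}(r)\,dr$ in norm. This follows from (6.2) and from $\int_{B_t}|h|\,d\mu\le2\int_{t-1}^tv_{|h|}$. So $\Xi$ changes by at most $C\langle\psi^\sharp,|h|\rangle$, where $\psi(r)=\sum_k\alpha_ke^{-\nu|t_k-r|}$. Now
$$\langle\psi^\sharp,\psi^\sharp\rangle\le C\sum_{k,l}\alpha_k\alpha_l(1+|t_k-t_l|)^{-D}\le CQ.$$
Gaussian concentration (G2) gives $\mathbb E(\Xi-\mathbb E\Xi)^4\le CQ^2$. Part (a) controls the mean. ∎

For the rest of this subsection, $\alpha$ is a minimizer in (2.2), $V=V_\tau(\varphi)$ and $i=i(\varphi)$. Note that $Q\le CV$ and $D/4=(1-H)/2$.

**Lower bound for the information.** Take $g=\mathsf s_\varphi\mathbf 1_{\{|\mathsf s_\varphi|\le M\}}$ with $M=\Delta^{D/8}$. At $\varphi$ we have $\sigma_g^2\le i$ and $i-CM^{-2}\le m_g'\le i$. Lemma 5, applied to $g/M$, gives
$$\operatorname{Var}\bar g\le i^2V(1+C\Delta^{-D/4}),\qquad\mathbb E[\bar gS_\tau]\ge i-C\Delta^{-D/4}.$$
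By the Cauchy–Schwarz inequality, $I_\tau V\ge1-C\Delta^{-D/4}$.

**Upper bound for the information.** Put $z=\alpha/V$. By Lemma 4,
$$1-(Kz)_k=\frac{z_k}i,\qquad\frac{|z|^2}i+z^\top Kz=\frac1V,\qquad|z|^2\le\frac CV. \tag{6.10}$$
Let $\ell=\Delta/3$. Let $A_k=\{J\subset(t_k-\ell,t_k+\ell)\}$ for $1\le k\le N$, and let $A_0$ be the set of all other intervals. These sets are disjoint, and $B_{t_k}\subset A_k$. Let $\mathcal F_k$ be generated by the noise on $A_0\cup\dots\cup A_k$.

*Step 1: choice of the shift.* Take
$$h(J)=\mathbf 1_{A_0}(J)\sum_lz_l\mathbf 1_{\{t_l\in J\}}.$$
Its drift is $v=\sum_lz_l\gamma_l$, where $\gamma_l(t)=\mu\{J\in A_0:t,t_l\in J\}$. By (6.1), $\gamma_l\le C\Delta^{-D}$ everywhere, and $\gamma_l(t)=\gamma(t-t_l)$ when $|t-t_l|\ge\ell$. Hence
$$\langle h,h\rangle\le z^\top Kz+C\Delta^{-D}|z|^2. \tag{6.11}$$

For $t\in[t_{k-1},t_k]$,
$$|\gamma_l(t)-K_{kl}|\le C\Delta^{-D}(1+|k-l|)^{-1-D}(1+t_k-t).$$
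For $l\in\{k-1,k\}$ this follows from the uniform bound on $\gamma_l$. For other $l$ it follows from the mean value theorem, since $t_l$ is at distance at least $\Delta|k-l|/2$ from $[t_{k-1},t_k]$.

Apply Lemma 3 with $s_k=t_k$; its condition on $v$ is then void. By (6.2) and (6.10),
$$\Big\|\beta_k-\frac{z_k}i\iota\Big\|\le C\Delta^{-D}\sum_lz_l(1+|k-l|)^{-1-D}.$$
The kernel on the right is summable, so the sum over $k$ of the squares is at most $C\Delta^{-2D}|z|^2$. Writing $\delta_k=\delta_{t_k}[\iota]$ and using (6.9), we obtain
$$\Big\|S_\tau-\mathbb E\Big[\mathcal W(h)+\sum_k\frac{z_k}i\delta_k\ \Big|\ Y\Big]\Big\|_2\le C\Delta^{-D}|z|. \tag{6.12}$$
Split $\delta_k=d_k+R_k$, where $d_k=\mathbb E[\delta_k\mid\mathcal F_{k-1},Y_k]$.

*Step 2: the terms $d_k$.* Write $\omega_{t_k}=\xi_k+\rho_k$ and $\bar\omega_{t_k}=\xi_k+\bar\rho_k$, where $\xi_k=\vartheta_{t_k}W^{A_k}-\zeta_{t_k}\mathbf e$. The path $\rho_k$ is $\mathcal F_{k-1}$-measurable. The pair $(\xi_k,\zeta_{t_k})$ is independent of $\mathcal F_{k-1}$ and $\bar\rho_k$.

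An interval outside $A_k$ that meets $[t_k-\ell/2,t_k]$ has length at least $\ell/2$. On $[-\ell/2,0]$, both $\rho_k-\varphi\iota$ and $\bar\rho_k-\varphi\iota$ are therefore primitives of a centered Gaussian process with variance at most $C\Delta^{-D}$. By (6.2) and (6.3),
$$\mathbb E\|\rho_k-\varphi\iota\|+\mathbb E\|\bar\rho_k-\varphi\iota\|\le C\Delta^{-D/2}.$$

Compare the law of $(Y_k,\delta_k)$ given $\mathcal F_{k-1}$ with the law of $(q(\bar X_0),\bar\delta)$. By (6.4) and stationarity, Lemma 2 applies with $\varepsilon=C(\|\rho_k-\varphi\iota\|+\mathbb E\|\bar\rho_k-\varphi\iota\|)$. Taking expectations gives $\mathbb Ed_k^2\le i+C\Delta^{-D/4}$.

The $d_k$ are martingale differences for $(\mathcal F_k)$, and $\mathcal W(h)$ is $\mathcal F_0$-measurable. With (6.10) and (6.11), this gives
$$\Big\|\mathcal W(h)+\sum_k\frac{z_k}id_k\Big\|_2^2\le\frac{1+C\Delta^{-D/4}}V. \tag{6.13}$$

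*Step 3: the terms $R_k$ are almost orthogonal to the data.* Let $G$ be a bounded function of $Y$, and $G_k=\mathbb E[G\mid\mathcal F_k]$. By the definition of $R_N$, $\mathbb E[R_NG]=0$.

Fix $k<N$. Let $\mathcal H$ be generated by the noise on $A_{k+1}$ except $\zeta_{t_{k+1}}$. The path after $t_{k+1}$ is determined by $X_{t_{k+1}}$, $\mathcal F_0$, $\mathcal H$ and the noise on $A_{k+2},\dots,A_N$. The last of these is independent of $\mathcal F_{k+1}$. Hence
$$G_{k+1}=\Psi(X_{t_{k+1}}),$$
where the random function $\Psi$ is measurable with respect to $\mathcal F_0\vee\sigma(Y_1,\dots,Y_k)\vee\mathcal H$.

Write $\omega=\omega_{t_{k+1}}$. Then $\mathbb E[G\mid\mathcal F_k\vee\mathcal H]=\int\Psi p_\omega$. The truncated path $\omega^{(\ell)}$ depends only on $\mathcal F_0\vee\mathcal H$. So $\int\Psi p_{\omega^{(\ell)}}$ is measurable with respect to $\mathcal F_{k-1}\vee\sigma(Y_k)\vee\mathcal H$. Since $\mathcal H$ is independent of $\mathcal F_k$, this integral is orthogonal to $R_k$. Therefore
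$$\mathbb E[R_kG]=\mathbb E\Big[R_k\int\Psi\,(p_\omega-p_{\omega^{(\ell)}})\Big].$$

Let $\chi^2=\int(p_{\omega^{(\ell)}}-p_\omega)^2/p_\omega$. By the Cauchy–Schwarz inequality, the last integral is at most $\chi\operatorname{Var}(G_{k+1}\mid\mathcal F_k\vee\mathcal H)^{1/2}$ in absolute value. By (6.3) and (6.5), $\|\chi\|_4\le Ce^{-\nu\ell}$ for $\Delta\ge\Delta_0$. Since $\|R_k\|_4\le C$, Hölder's inequality gives
$$|\mathbb E[R_kG]|\le Ce^{-\nu\ell}\|G_{k+1}-G_k\|_2.$$
The increments of $(G_k)$ are orthogonal, so $|\mathbb E[G\sum_kz_kR_k]|\le Ce^{-\nu\ell}|z|\,\|G\|_2$. By duality,
$$\Big\|\mathbb E\Big[\sum_kz_kR_k\ \Big|\ Y\Big]\Big\|_2\le Ce^{-\nu\ell}|z|. \tag{6.14}$$

Combining (6.12), (6.13), (6.14) and $|z|^2\le C/V$ gives $I_\tau V\le1+C\Delta^{-D/4}$. ∎

### 6.5 Proof of Theorem 3

Uniform weights give $V_\tau\le C/N+C(N\Delta)^{-D}\to0$. By (2.2) and Proposition 1,
$$V_\tau(\varphi)\le(1+C|\varphi-\varphi'|^{1/2})V_\tau(\varphi'). \tag{6.15}$$

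1\. Apply the van Trees inequality on a subinterval of $\Theta$ of length $\varepsilon$. By Theorem 1 and (6.15), the lower limit is at least $1-C\varepsilon^{1/2}$. Let $\varepsilon\to0$.

2\. We first build a preliminary estimator. Form $\bar g_*$ with weights that are optimal in (2.2) at $\varphi=0$. Let $\tilde\phi\in[0,1]$ minimize $|m_{g_*}(\cdot)-\bar g_*|$. By (6.8), Lemma 5(c) and (6.15),
$$\mathbb E_\varphi(\tilde\phi-\varphi)^4\le CV_\tau(\varphi)^2. \tag{6.16}$$
This bound holds for every design with $\Delta\ge\Delta_0$.

Let $\varepsilon$ be small, with $1/\varepsilon$ an integer. For $0\le r\le1/\varepsilon$, put
$$\varphi_r=r\varepsilon,\qquad\Theta_r=[\varphi_r-2\varepsilon,\varphi_r+2\varepsilon]\cap[0,1],\qquad g_r=\mathsf s_{\varphi_r}\mathbf 1_{\{|\mathsf s_{\varphi_r}|\le\varepsilon^{-1/4}\}}.$$
By (6.7), applied to $g_r$ and $g_r^2$, and the fourth moment bound on the score, we have on $\Theta_r$
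$$|m_{g_r}'-i(\varphi_r)|\le C\varepsilon^{1/2},\qquad\sigma_{g_r}^2\le i(\varphi_r)+C\varepsilon^{1/2}.$$

Form $\bar g_r$ with weights that are optimal at $\varphi_r$, and let $\hat\phi_r\in\Theta_r$ minimize $|m_{g_r}(\cdot)-\bar g_r|$. For $\varphi\in\Theta_r$,
$$|\hat\phi_r-\varphi|\le\frac{|\bar g_r-m_{g_r}(\varphi)|}{\min_{\Theta_r}m'_{g_r}}.$$
Lemma 5(a), Lemma 5(b) and (6.15) then give
$$\mathbb E_\varphi(\hat\phi_r-\varphi)^2\le\big(1+C\varepsilon^{1/2}+C\varepsilon^{-1/2}\Delta^{-D/2}\big)V_\tau(\varphi).$$

The functions $\pi_r(x)=(1-|x-\varphi_r|/\varepsilon)_+$ sum to $1$ on $[0,1]$. Define
$$\hat\phi=\sum_r\pi_r(\tilde\phi)\hat\phi_r.$$
On the event $|\tilde\phi-\varphi|\le\varepsilon^2$, only indices with $|\varphi_r-\varphi|<2\varepsilon$ contribute. There are at most four of them, and each satisfies $\pi_r(\tilde\phi)\le\pi_r(\varphi)+\varepsilon$. Off this event the loss is at most $1$. By convexity and (6.16),
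$$\frac{\mathbb E_\varphi(\hat\phi-\varphi)^2}{V_\tau(\varphi)}\le1+C\big(\varepsilon^{1/2}+\varepsilon^{-1/2}\Delta^{-D/2}+\varepsilon^{-8}V_\tau(\varphi)\big).$$
It remains to let $\varepsilon\to0$ slowly enough. ∎

### 6.6 Proofs of Corollaries 1 and 2

The identity $\langle k_1^\sharp,k_1^\sharp\rangle=w_1$ reads
$$\iint\gamma(x-y)b_H(x)b_H(y)\,dx\,dy=\lambda_H. \tag{6.17}$$

**Corollary 1, assertion 1.** Given a probability vector $\alpha$, let $r=\Delta^{1/2}$ and $\psi=r^{-1}\sum_k\alpha_k\mathbf 1_{[t_k-r,t_k]}$. Then $\langle\psi^\sharp,k_T^\sharp\rangle=\int\psi=1$. By the Cauchy–Schwarz inequality,
$$\frac1{w_T}\le\langle\psi^\sharp,\psi^\sharp\rangle\le r^{-D}|\alpha|^2+(1-r/\Delta)^{-D}\alpha^\top K\alpha.$$
Since $|\alpha|^2\ge1/N$, for large $\Delta$ we obtain
$$V_\tau\ge\frac{(1-r/\Delta)^D}{w_T}+\frac{1/i-r^{-D}}N.$$

**Corollary 1, assertion 2.** Let $u_k=t_k/T$ and $E_k=(u_{k-1},u_k]$. Each cell $E_k$ has $b_H$-mass $1/N'$, so $\Delta\ge cT(N')^{-1/(3/2-H)}$. This tends to infinity because $D<\frac32-H$.

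For $k<l$ and $(x,y)\in E_{k+1}\times E_l$, we have $\gamma(u_l-u_k)\le\gamma(x-y)$. Hence
$$\frac1{N'^2}\sum_{k\ne l}\gamma(u_k-u_l)\le\lambda_H+\sum_l\iint_{E_l^2}\gamma(x-y)b_H(x)b_H(y)\,dx\,dy.$$
The last sum tends to zero, since the cells shrink and the integral (6.17) is finite. Uniform weights give $V_\tau\le1/(N'i)+(1+o(1))/w_T$. Finally $1/N'\le1/N+o(T^{-D})$, and assertion 1 gives the reverse bound.

**Corollary 2.** The van Trees inequality gives $\mathcal R(\tau)\ge(\sup_\varphi I_\tau+4\pi^2)^{-1}$. With Theorem 2 this proves assertion 2. With $I_\tau\le w_T$ it proves the lower bound in assertion 1.

For the upper bound, keep every $\lceil N/N'\rceil$-th reading, with $N'$ as in Corollary 1. This leaves an equispaced design with $N''$ points and last point $T''\sim T$. Its spacing tends to infinity, and $N''/T^D\to\infty$.

Let $\alpha_k$ be the $b_H$-mass of $((k-1)/N'',k/N'']$. Since $b_H\in L^2$, we have $|\alpha|^2\le C/N''=o(T^{-D})$. For $x,y$ in distinct cells $k,l$, we have $|k-l|/N''\ge|x-y|/2$. Dominated convergence and (6.17) give $(T'')^D\alpha^\top K\alpha\to\lambda_H$. Theorem 3, applied to this subdesign, completes the proof. ∎

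### 6.7 Proof of Theorem 4

In this subsection $h$ denotes a bandwidth.

**Lower bound.** Fix a nonzero $\Psi\in C_c^\infty(0,1)$. Let
$$m=\big\lceil\min\big(n^{1/5},(n\Lambda)^{1/7}\big)\big\rceil,\qquad h=1/m,\qquad\psi_r(x)=\varepsilon h^2\Psi'(x/h-r)\quad(0\le r<m).$$
For a small fixed $\varepsilon$, the functions $f_\sigma=1+\sum_r\sigma_r\psi_r$, $\sigma\in\{0,1\}^m$, belong to $\mathcal D(L)$ and are at least $\frac12$.

Let $P_\sigma$ be the law of $Y$ under $f_\sigma$. If $\sigma$ and $\sigma'$ differ only at $r$, then for bounded $G$ an integration by parts gives
$$\Big|\int G\,d(P_{\sigma'}-P_\sigma)\Big|=\Big|\int\psi_r(\varphi)\,\mathbb E_\varphi G\,d\varphi\Big|=\varepsilon h^3\Big|\int\Psi(\varphi/h-r)\,\mathbb E_\varphi[GS_\tau]\,d\varphi\Big|.$$
We have $\int_0^1\mathbb E_\varphi G^2\,d\varphi\le2\int G^2dP_\sigma$. Also $I_\tau\le C\Lambda$, by Proposition 1 and Theorem 2. Apply the Cauchy–Schwarz inequality to each of the last two expressions and take the supremum over $G$. This gives
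$$\chi^2(P_{\sigma'},P_\sigma)\le C\varepsilon^2\min(h^5,h^7\Lambda)\le C\varepsilon^2/n.$$
For small $\varepsilon$, the $n$-fold products are at $\chi^2$ divergence at most $1$. Assouad's lemma gives the lower bound $ch^4$ for every design, which is the claim.

**Upper bound.** If $\Lambda$ is bounded by a constant, take $\hat f=0$. Otherwise use the times $kT/\lfloor\Lambda\rfloor$, $1\le k\le\lfloor\Lambda\rfloor$. Their spacing is at least $T^{1-D}\ge\Delta_0$, and uniform weights show that $V_\tau\le C/\Lambda$. By (6.16), the preliminary estimators satisfy
$$\mathbb E_\varphi(\tilde\phi_j-\varphi)^4\le C\Lambda^{-2}.$$

Let $h=\max(n^{-1/5}/2,\,C_1\Lambda^{-1/2})$, where $C_1\ge1$ is a constant fixed below. We may assume $h\le\frac12$, since otherwise $\Lambda$ is bounded. Put $\mathsf P(u)=(1,u)^\top$ and $\mathsf K(u)=(1-|u|)_+\mathsf P(u)$.

For $x\in[0,1]$, write $u=(\varphi-x)/h$ and $\mathsf m_x(\varphi)=\mathbb E_\varphi\mathsf K((\tilde\phi-x)/h)$. We use a local linear estimator, corrected for the known law of $\tilde\phi$ given $\varphi$:
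$$\hat f(x)=(1,0)\,\mathsf M_x^{-1}\frac1{nh}\sum_{j=1}^n\mathsf K\Big(\frac{\tilde\phi_j-x}h\Big),\qquad\mathsf M_x=\frac1h\int_0^1\mathsf m_x(\varphi)\mathsf P(u)^\top d\varphi.$$
For $|u|\le2$ we use the Lipschitz property of $\mathsf K$, and for $|u|>2$ we use Markov's inequality. This gives
$$|\mathsf m_x(\varphi)-\mathsf K(u)|\le\frac{C}{C_1}(1+|u|)^{-4},\qquad\mathbb P_\varphi(|\tilde\phi-x|\le h)\le C(1+|u|)^{-4}. \tag{6.18}$$

Hence $\mathsf M_x$ is within $C/C_1$ of $\int_{-x/h}^{(1-x)/h}(1-|u|)_+\mathsf P(u)\mathsf P(u)^\top du$. The smallest eigenvalue of the latter matrix is bounded below, because the range of integration contains $[0,1]$ or $[-1,0]$. For $C_1$ large, $\mathsf M_x^{-1}$ therefore exists and is bounded uniformly in $x$.

Taylor's formula gives $f(\varphi)=\mathsf P(u)^\top(f(x),hf'(x))^\top+O(h^2u^2)$. By the definition of $\mathsf M_x$ and (6.18), the bias is at most $Ch^2\int u^2(1+|u|)^{-4}du\le Ch^2$. By (6.18) again, the variance is at most $C/(nh)$. The MISE is thus at most
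$$C\Big(h^4+\frac1{nh}\Big)\le C\big(n^{-4/5}+\Lambda^{-2}\big).\qquad∎$$

## Appendix

The following classical results are used in Section 6.

**Gaussian processes** [4]. Let $\Xi$ be a measurable functional of an isonormal process $\mathcal W$.

- **(G1)** (Cameron–Martin.) If $\Xi$ is bounded, then $\mathbb E\Xi(\mathcal W+h)=\mathbb E[\Xi(\mathcal W)e^{\mathcal W(h)-\langle h,h\rangle/2}]$.
- **(G2)** If $|\Xi(\mathcal W+h)-\Xi(\mathcal W)|\le A\langle h,h\rangle^{1/2}$ for all $h$, then $\mathbb P(|\Xi-\mathbb E\Xi|>x)\le2e^{-x^2/(2A^2)}$.
- **(G3)** Let $\beta$ be a continuous Gaussian process on a unit interval with $\mathbb E(\beta(u)-\beta(u'))^2\le A|u-u'|^{2H}$. Then $\mathbb E\exp(c\,(\operatorname{osc}\beta)^2)\le2$ for some $c=c(A,H)>0$. This follows from Dudley's entropy bound and (G2).

**Van Trees inequality** [11]. Suppose that the likelihood is absolutely continuous in $\varphi$ on an interval $\Theta$ of length $l$, with centered score and Fisher information $I$. With the squared cosine prior, every estimator satisfies
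$$\sup_{\varphi\in\Theta}\mathbb E_\varphi(\check\phi-\varphi)^2\ge\Big(\sup_\Theta I+\frac{4\pi^2}{l^2}\Big)^{-1}.$$

**Assouad's lemma** [20, Chapter 2]. Let $f_\sigma=1+\sum_r\sigma_r\psi_r$, $\sigma\in\{0,1\}^m$, where the $\psi_r$ have disjoint supports and equal $L^2$ norms. Suppose that the laws of the data have $\chi^2$ divergence at most $1$ whenever $\sigma$ and $\sigma'$ differ in one coordinate. Then, with an absolute constant $c>0$,
$$\inf_{\hat f}\max_\sigma\mathbb E_\sigma\int(\hat f-f_\sigma)^2\ge c\sum_r\int\psi_r^2.$$
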